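# A short proof of asymptotic normality for spatial regression with differential regularization on a fixed mesh

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial regression with differential regularization estimates a vector of regression coefficients together with a spatial field. Ferraccioli, Sangalli and Finos studied the consistency and asymptotic normality of the discrete estimators. Their setting has a fixed design, a fixed finite element space containing the field, i.i.d. errors with finite variance, and a smoothing parameter of order $o(n^{-1/2})$. We prove both properties, for both estimators, when the normalized Gram matrices of the covariates and of the residualized basis have nonsingular limits. The proof rests on one orthogonality relation and one inequality between characteristic functions. The original theorem on the field assumes only the second of these limits. We show that this suffices for consistency but, in general, not for normality. The normal limit then holds exactly when the errors are Gaussian or the rows of the residualized basis matrix are uniformly $o(\sqrt n)$.

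*Keywords:* characteristic function, finite elements, penalized least squares, semiparametric regression.

*2020 MSC:* Primary 62G20, Secondary 62J07

## 1. Introduction

This note gives a short proof of the limit theorems for Spatial Regression with Partial Differential Equation regularization (SR-PDE). The method, introduced in [14], describes a response as the sum of a linear term, with coefficients $\boldsymbol\beta$, and a smooth spatial field $f$. Both are estimated by penalized least squares, with the field expanded on a finite element basis.

For models without covariates, the bias of the field estimator is studied in [2] and its consistency in [1]. Ferraccioli, Sangalli and Finos [6] include covariates and keep the mesh fixed, much as [16] keeps the knots of a penalized spline fixed. Their Theorems 1 and 2 state the consistency and asymptotic normality of the estimators of $f$ and $\boldsymbol\beta$, respectively. References [3, 7] develop further tests for these and related models, while [15] treats a survival model with a mesh that is refined as the sample grows.

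The proof in [6] starts from a mixed linear system, appeals to the central limit theorem, and expands bias and variance in the smoothing parameter $\lambda$. It does not check that the individual summands are negligible. It also treats the estimation error of the field as independent of the noise, of which it is a function. The shortest complete alternative known to us regards the problem as a single ridge regression; see [12] and, for the unpenalized case, [8]. That route uses Lindeberg's theorem and the Cramér–Wold device, followed by a partitioned inversion to recover the two covariances. It also requires a limit for the joint Gram matrix of covariates and basis functions. Since [6] does not assume this limit, a subsequence argument must be added.

Here we dispense with the expansions, Lindeberg's theorem, the partitioned inversion and the subsequences. Once the basis is residualized on the covariates, the two matrices whose limits are assumed in [6] are the Gram matrices of two orthogonal sets of columns. Each covariance then takes one line, and a single inequality gives normality. The only limit theorem needed for this is Lévy's continuity theorem.

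The ingredients are classical. Residualization goes back to Frisch and Waugh [9] and Lovell [13]. Lemma 1 is the weighted central limit theorem associated with Hájek and Šidák [10], which we prove by the usual comparison of products [5, Chapter XV]. Identity (5), which we rederive, is equation (10) of [6].

One statement of [6] needs a correction. Its Theorem 1 does not assume that the Gram matrix of the covariates converges, and in that generality its normality claim is false. We give a counterexample, and we prove the claim in every case in which it is true. The deciding condition is a version of the leverage condition of Eicker [4] and Huber [11]. It holds automatically under the hypotheses of Theorem 2 of [6], where we therefore obtain both theorems in full.

Section 2 recalls the model and the estimators. Section 3 contains the whole proof. Section 4, on which the proof does not depend, shows that the design condition cannot be removed. Section 5 comments on the scope of the argument.

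## 2. Model

We adopt the setting of [6]. Let $(\mathbf p_i,\mathbf w_i)$, $i\ge1$, be a deterministic sequence of locations in a bounded planar domain $\Omega$ and of covariates in $\mathbb R^q$. We observe

$$
z_i=\mathbf w_i^\top\boldsymbol\beta+f(\mathbf p_i)+\epsilon_i,\qquad i\in\{1,\dots,n\},
$$

where the errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. SR-PDE minimizes the mean squared residual plus the penalty $\lambda\int_\Omega(\Delta f)^2$, with $\lambda=\lambda_n\ge0$ deterministic.

### 2.1. Finite elements

Fix a triangulation that covers the locations, with nodes $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$. Let $\boldsymbol\psi=(\psi_1,\dots,\psi_N)^\top$ be the continuous piecewise linear basis with $\boldsymbol\psi(\boldsymbol\xi_k)=\mathbf e_k$, the $k$th coordinate vector. We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm. The basis functions are nonnegative and sum to one, so $\|\boldsymbol\psi(\mathbf p)\|\le1$.

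Let $\mathbf W$ and $\boldsymbol\Psi$ be the matrices with rows $\mathbf w_i^\top$ and $\boldsymbol\psi(\mathbf p_i)^\top$, $i\le n$. As in [6, equation (8)], the mesh is assumed to represent the field exactly, that is, $f=\mathbf f^\top\boldsymbol\psi$ with $\mathbf f\in\mathbb R^N$. The model becomes

$$
\mathbf z=\mathbf W\boldsymbol\beta+\boldsymbol\Psi\mathbf f+\boldsymbol\epsilon. \tag{1}
$$

### 2.2. Discrete estimator

The discrete penalty is $\lambda\mathbf f^\top\mathbf P\mathbf f$. Here $\mathbf P=\mathbf R_1^\top\mathbf R_0^{-1}\mathbf R_1$ is positive semidefinite, and $\mathbf R_0$ and $\mathbf R_1$ have entries $\int\psi_j\psi_k$ and $\int\nabla\psi_j\cdot\nabla\psi_k$. Define

$$
\boldsymbol\Sigma_n=\mathbf W^\top\mathbf W/n,\qquad 
\mathbf C_n=\boldsymbol\Sigma_n^{-1}\mathbf W^\top\boldsymbol\Psi/n,\qquad 
\mathbf X=\boldsymbol\Psi-\mathbf W\mathbf C_n,\qquad 
\mathbf A_n=(\mathbf X^\top\mathbf X/n)^{-1}.
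$$

The inverses are assumed to exist for large $n$, as the statements in [6] require. Assumption 1 of [6], on the placement of the locations, is introduced there only in connection with this invertibility, and we do not need it.

The residualized basis matrix is $\mathbf X=\mathbf Q\boldsymbol\Psi$, where $\mathbf Q$ is the orthogonal projection onto the orthogonal complement of the columns of $\mathbf W$. Hence

$$
\mathbf X^\top\mathbf W=\mathbf 0,\qquad \mathbf X^\top\boldsymbol\Psi=\mathbf X^\top\mathbf X=\boldsymbol\Psi^\top\mathbf Q\boldsymbol\Psi. \tag{2}
$$

With $\mathbf M_n=(\mathbf A_n^{-1}+\lambda_n\mathbf P)^{-1}$, the estimators of [6, 14] are

$$
\hat{\mathbf f}_n=\mathbf M_n\mathbf X^\top\mathbf z/n,\qquad 
\hat{\boldsymbol\beta}_n=\boldsymbol\Sigma_n^{-1}\mathbf W^\top(\mathbf z-\boldsymbol\Psi\hat{\mathbf f}_n)/n. \tag{3}
$$

## 3. Asymptotic properties

In this section we write each estimation error as a linear image of $\boldsymbol\epsilon$ plus a deterministic term, and apply the same lemma to both.

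Let $\mu(\mathbf G)$ denote the largest Euclidean norm of a column of $\mathbf G$. This is a norm, and $\mu(\mathbf H\mathbf G)\le\|\mathbf H\|\,\mu(\mathbf G)$. The design condition mentioned in the Introduction is

$$
\mu(\mathbf X^\top)=o(\sqrt n). \tag{D}
$$

**Lemma 1.** *Let $\mathbf G_n$ be deterministic $d\times n$ matrices, with $d$ fixed and $\mathbf G_n\mathbf G_n^\top\to\mathbf V$. If $\mu(\mathbf G_n)\to0$, or if the errors are Gaussian, then $\mathbf G_n\boldsymbol\epsilon\xrightarrow{d}\mathcal N_d(\mathbf 0,\sigma^2\mathbf V)$.*

**Proof.** Let $\varphi$ be the characteristic function of $\epsilon_1$. Both $\varphi(s)$ and $e^{-\sigma^2s^2/2}$ equal $1-\sigma^2s^2/2+o(s^2)$ as $s\to0$. Hence

$$
\omega(\delta)=\sup_{0<|s|\le\delta}s^{-2}\,\big|\varphi(s)-e^{-\sigma^2s^2/2}\big|,\qquad \omega(0)=0,
$$

tends to zero with $\delta$. For Gaussian errors it vanishes identically.

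Fix $\mathbf t\in\mathbb R^d$ and put $\mathbf a=\mathbf G_n^\top\mathbf t$. Two products of numbers of modulus at most one differ by at most the sum of the absolute differences of their factors. Therefore

$$
\big|E\,e^{\mathrm i\mathbf a^\top\boldsymbol\epsilon}-e^{-\sigma^2\|\mathbf a\|^2/2}\big|
\le\sum_{j=1}^n\big|\varphi(a_j)-e^{-\sigma^2a_j^2/2}\big|
\le\|\mathbf a\|^2\,\omega\big(\|\mathbf t\|\,\mu(\mathbf G_n)\big). \tag{4}
$$

Since $\|\mathbf a\|^2\to\mathbf t^\top\mathbf V\mathbf t$, the characteristic function of $\mathbf G_n\boldsymbol\epsilon$ converges pointwise to that of $\mathcal N_d(\mathbf 0,\sigma^2\mathbf V)$. By Lévy's continuity theorem, this is equivalent to convergence in distribution. $\square$

We begin with the field. Set $\mathbf b_n=\sqrt n\,\lambda_n\mathbf M_n\mathbf P\mathbf f$.

**Theorem 1.** *Suppose that $\mathbf A_n\to\mathbf A$, with $\mathbf A$ nonsingular, and that $\lambda_n\to0$. Then $\hat{\mathbf f}_n\to\mathbf f$ in mean square, and hence in probability. If in addition (D) holds or the errors are Gaussian, then*

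$$
\sqrt n(\hat{\mathbf f}_n-\mathbf f)+\mathbf b_n\xrightarrow{d}\mathcal N_N(\mathbf 0,\sigma^2\mathbf A).
$$

*When $\lambda_n=o(n^{-1/2})$, the term $\mathbf b_n$ tends to zero and can be omitted.*

**Proof.** Insert (1) in (3), and use (2) together with $\mathbf M_n\mathbf A_n^{-1}=\mathbf I-\lambda_n\mathbf M_n\mathbf P$. This gives

$$
\sqrt n(\hat{\mathbf f}_n-\mathbf f)+\mathbf b_n=\mathbf L_n\boldsymbol\epsilon,\qquad \mathbf L_n=n^{-1/2}\mathbf M_n\mathbf X^\top. \tag{5}
$$

By continuity of inversion, $\mathbf M_n\to\mathbf A$. Thus $\mathbf b_n=O(\sqrt n\lambda_n)$ and

$$
\mathbf L_n\mathbf L_n^\top=\mathbf M_n\mathbf A_n^{-1}\mathbf M_n\to\mathbf A.
$$

It follows that $E\|\hat{\mathbf f}_n-\mathbf f\|^2=O(n^{-1}+\lambda_n^2)$. Under (D) we also have $\mu(\mathbf L_n)\to0$. In either case of the statement, Lemma 1 gives the normal limit. $\square$

**Remark 1.** If $\sqrt n\lambda_n\to c<\infty$, then $\mathbf b_n\to c\mathbf A\mathbf P\mathbf f$. Under the conditions for normality in Theorem 1, the limit of $\sqrt n(\hat{\mathbf f}_n-\mathbf f)$ is then $\mathcal N_N(-c\mathbf A\mathbf P\mathbf f,\sigma^2\mathbf A)$, as in Remark 1 of [6].

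We turn to the linear component. The covariance stated in [6] is $\sigma^2\mathbf V_n$, where $\boldsymbol\Sigma=\lim_n\boldsymbol\Sigma_n$ and

$$
\mathbf V_n=\boldsymbol\Sigma^{-1}+n^{-2}\,\boldsymbol\Sigma^{-1}\mathbf W^\top\boldsymbol\Psi\mathbf A\boldsymbol\Psi^\top\mathbf W\boldsymbol\Sigma^{-1}.
$$

Since this matrix depends on $n$, we express the limit in standardized form.

**Theorem 2.** *Suppose that $\mathbf A_n\to\mathbf A$ and $\boldsymbol\Sigma_n\to\boldsymbol\Sigma$, with both limits nonsingular, and that $\lambda_n\to0$. Then (D) holds, and so do all the conclusions of Theorem 1. Moreover, $\hat{\boldsymbol\beta}_n\to\boldsymbol\beta$ in mean square, and*

$$
\mathbf V_n^{-1/2}\big\{\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)-\mathbf C_n\mathbf b_n\big\}\xrightarrow{d}\mathcal N_q(\mathbf 0,\sigma^2\mathbf I).
$$

*When $\lambda_n=o(n^{-1/2})$, the term $\mathbf C_n\mathbf b_n$ tends to zero and can be omitted.*

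**Proof.** We have $\|\mathbf w_n\|^2/n=\operatorname{tr}\boldsymbol\Sigma_n-(1-1/n)\operatorname{tr}\boldsymbol\Sigma_{n-1}\to0$. The running maximum of an $o(\sqrt n)$ sequence is again $o(\sqrt n)$, so

$$
\mu(\mathbf W^\top)=o(\sqrt n). \tag{6}
$$

The matrices $\mathbf C_n$ are bounded, because $\|\mathbf W\|=O(\sqrt n)$ and $\|\boldsymbol\Psi\|\le\sqrt n$. Hence $\mu(\mathbf X^\top)\le1+\|\mathbf C_n\|\,\mu(\mathbf W^\top)=o(\sqrt n)$, which is (D).

By (1) and (3),

$$
\hat{\boldsymbol\beta}_n-\boldsymbol\beta=\boldsymbol\Sigma_n^{-1}\mathbf W^\top\boldsymbol\epsilon/n-\mathbf C_n(\hat{\mathbf f}_n-\mathbf f). \tag{7}
$$

Combining this with (5), we get

$$
\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)-\mathbf C_n\mathbf b_n=\mathbf K_n\boldsymbol\epsilon,\qquad 
\mathbf K_n=n^{-1/2}\boldsymbol\Sigma_n^{-1}\mathbf W^\top-\mathbf C_n\mathbf L_n.
$$

By (2), $\mathbf L_n\mathbf W=\mathbf 0$. The cross terms in $\mathbf K_n\mathbf K_n^\top$ therefore vanish and, as $\mathbf W^\top\boldsymbol\Psi/n$ is bounded,

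$$
\mathbf K_n\mathbf K_n^\top=\boldsymbol\Sigma_n^{-1}+\mathbf C_n\mathbf L_n\mathbf L_n^\top\mathbf C_n^\top=\mathbf V_n+o(1)=O(1).
$$

It follows that $E\|\hat{\boldsymbol\beta}_n-\boldsymbol\beta\|^2=O(n^{-1}+\lambda_n^2)$. Finally, $\mu(\mathbf K_n)\to0$ by (6) and (D), and $\mathbf V_n^{-1/2}$ is bounded because $\mathbf V_n\succeq\boldsymbol\Sigma^{-1}$. Lemma 1 applies to $\mathbf G_n=\mathbf V_n^{-1/2}\mathbf K_n$, with $\mathbf V=\mathbf I$. $\square$

**Remark 2.** Theorem 2 of [6] refers to a consistent estimator of the field, and its proof takes this to be the estimator with $\lambda_n=o(n^{-1/2})$. By (7), any consistent field estimator makes $\hat{\boldsymbol\beta}_n$ consistent.

For the centered normal limit, consistency alone is not enough. Visit the nodes cyclically, with one covariate equal to $1$ at every second visit to $\boldsymbol\xi_1$ and to $0$ otherwise. Then $\boldsymbol\Sigma=1/(2N)$, $\mathbf C_n=\mathbf e_1^\top$ and $\mathbf A=N(\mathbf I+\mathbf e_1\mathbf e_1^\top)$. For $\mathbf f=\mathbf e_1$ and $\lambda_n=n^{-1/4}$, the field estimator is consistent, but $\mathbf C_n\mathbf b_n\sim2NP_{11}n^{1/4}\to\infty$.

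## 4. Necessity of the design condition

Theorem 1 of [6] claims normality without (D). We first show that, for non-Gaussian errors, the claim fails whenever (D) fails. The argument follows the one used for least squares in [11]. It relies on Cramér's decomposition theorem: if the sum of two independent real random variables is normal, then each is normal, constants being counted as normal [5, Section XV.8].

**Proposition 1.** *Suppose that the errors are not Gaussian.*

(i) *If $\mathbf G_n$ are deterministic $d\times n$ matrices, $\mathbf G_n\mathbf G_n^\top$ converges, and $\mathbf G_n\boldsymbol\epsilon$ has a normal limit, then $\mu(\mathbf G_n)\to0$.*

(ii) *If $\mathbf A_n$ has a nonsingular limit and $\lambda_n=o(n^{-1/2})$, then $\sqrt n(\hat{\mathbf f}_n-\mathbf f)$ has a normal limit if and only if (D) holds.*

**Proof.** (i) The entries of $\mathbf G_n$ are bounded. If $\mu(\mathbf G_n)\not\to0$, then along a subsequence some fixed row has an entry $\alpha_n\to\alpha\ne0$, say in position $i_n$. The corresponding coordinate of $\mathbf G_n\boldsymbol\epsilon$ is $\alpha_n\epsilon_{i_n}+U_n$. Here $U_n$ is independent of $\epsilon_{i_n}$, has mean zero and has bounded variance. By tightness, $U_n\xrightarrow{d}U$ along a further subsequence. Then $\alpha\epsilon_1+U$, with independent summands, is normal. Cramér's theorem makes $\epsilon_1$ normal, a contradiction.

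(ii) Sufficiency is Theorem 1. For necessity, apply (i) to (5), where $\mathbf b_n\to\mathbf 0$. We obtain $n^{-1/2}\mu(\mathbf X^\top)\le\|\mathbf M_n^{-1}\|\,\mu(\mathbf L_n)\to0$. $\square$

It remains to show that (D) can fail under the hypotheses of Theorem 1 of [6]. In the next design every node is observed infinitely often, so Assumption 1 of [6] is also satisfied.

**Proposition 2.** *For any fixed mesh there is a sequence $(\mathbf p_i,w_i)$, with $q=1$, that visits every node infinitely often, for which $\mathbf A_n$ has a nonsingular limit and (D) fails.*

**Proof.** Let $\boldsymbol\xi_1,\boldsymbol\xi_2$ be the endpoints of an edge, and put $\mathbf s=\mathbf e_1+\mathbf e_2$ and $\mathbf d=\mathbf e_1-\mathbf e_2$. Let $\mathcal M=\{3^{r^2}:r=0,1,\dots\}$. The intervals $[m,2m]$, $m\in\mathcal M$, are disjoint, so we may define

$$
(u_k,t_k)=
\begin{cases}
(\sqrt m,\ 0), & k=m\in\mathcal M,\\[2pt]
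\Big(1,\ \sqrt{1-\tfrac{m^2}{k(k-1)}}\Big), & m<k\le2m,\ m\in\mathcal M,\\[2pt]
(0,\ 0), & \text{otherwise.}
\end{cases}
$$

The design consists of consecutive blocks of $N+2$ observations. Block $k$ contains the $N$ nodes and the two points of the edge at which $\boldsymbol\psi=(\mathbf s\pm t_k\mathbf d)/2$. The covariate is $u_k$ at $\boldsymbol\xi_1$, $-u_k$ at $\boldsymbol\xi_2$, and zero at the other points.

After $k$ blocks, with sums taken over $\ell\le k$, we have $\boldsymbol\Psi^\top\mathbf W=(\sum u_\ell)\,\mathbf d$ and $\mathbf W^\top\mathbf W=2\sum u_\ell^2$. Hence

$$
\mathbf X^\top\mathbf X=k\Big(\mathbf I+\frac{\mathbf s\mathbf s^\top}{2}\Big)+\frac12\Big\{\sum t_\ell^2-\frac{(\sum u_\ell)^2}{\sum u_\ell^2}\Big\}\mathbf d\mathbf d^\top. \tag{8}
$$

Let $m$ be the largest element of $\mathcal M$ not exceeding $k$, and let $j=\min(k-m,m)$. The smaller elements of $\mathcal M$ sum to $o(m)$. Thus, uniformly in $j$,

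$$
\sum u_\ell=j+o(m),\qquad \sum u_\ell^2=m+j+o(m),
$$

and, by telescoping,

$$
\sum t_\ell^2=j-m^2\Big(\frac1m-\frac1{m+j}\Big)+o(m)=\frac{j^2}{m+j}+o(m).
$$

The term in braces in (8) is therefore $o(k)$. Along $n=k(N+2)$, the matrix $\mathbf X^\top\mathbf X/n$ tends to $(\mathbf I+\mathbf s\mathbf s^\top/2)/(N+2)$, which is positive definite. The limit extends to all $n$, because for each $\mathbf v$ the quantity

$$
\|\mathbf X\mathbf v\|^2=\min_{\gamma\in\mathbb R}\sum_{i\le n}\{\mathbf v^\top\boldsymbol\psi(\mathbf p_i)-\gamma w_i\}^2
$$

is nondecreasing in $n$.

Now take $n=2m(N+2)$, with $m\to\infty$ in $\mathcal M$. Then $j=m$ and $\mathbf C_n\to\mathbf d^\top/4$. The row of $\mathbf X$ for the node $\boldsymbol\xi_1$ in block $m$ is $\mathbf e_1^\top-\sqrt m\,\mathbf C_n$. Its squared norm divided by $n$ tends to $1/\{16(N+2)\}$, so (D) fails. $\square$

For this design and $\lambda_n=o(n^{-1/2})$, Proposition 1 shows that $\sqrt n(\hat{\mathbf f}_n-\mathbf f)$ has no normal limit under any non-Gaussian error law.

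**Remark 3.** The fact that the design is a single sequence was used in Section 3 only to obtain (6). If the whole design may change with $n$, Theorem 1 is unaffected, and Theorem 2 holds once (6) is assumed. For non-Gaussian errors this assumption is also necessary. Indeed, the normal limit in Theorem 2, Proposition 1(i) and the boundedness of $\mathbf V_n$ give $\mu(\mathbf K_n)\to0$. The $i$th column of $\sqrt n\,\mathbf K_n$ is

$$
(\boldsymbol\Sigma_n^{-1}+\mathbf C_n\mathbf M_n\mathbf C_n^\top)\mathbf w_i-\mathbf C_n\mathbf M_n\boldsymbol\psi(\mathbf p_i).
$$

The matrix in parentheses has a bounded inverse and the last term is bounded, so (6) follows.

## 5. Discussion

The relation $\mathbf X^\top\mathbf W=\mathbf 0$ explains the covariance formula of [6], since it makes the two terms in (7) uncorrelated. They need not be independent. Independence is not required, because (4) is applied directly to their difference.

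The proofs of Theorems 1 and 2 use the finite element structure only through the boundedness of the basis and the positive semidefiniteness of $\mathbf P$. They therefore apply to any fixed bounded basis that represents the field exactly, with any fixed positive semidefinite penalty. This includes higher order elements, splines with fixed knots and fixed anisotropic penalties. We have not addressed meshes refined with $n$, fields outside the finite element space, data-driven choices of $\lambda$, or the sign-flip tests of [6].

## References

[1] E. Arnone, A. Kneip, F. Nobile, L. M. Sangalli, Some first results on the consistency of spatial regression with partial differential equation regularization, *Statistica Sinica* (2021) DOI: 10.5705/ss.202019.0346.

[2] L. Azzimonti, F. Nobile, L. M. Sangalli, P. Secchi, Mixed finite elements for spatial regression with PDE penalization, *SIAM/ASA Journal on Uncertainty Quantification* 2 (2014) 305–335.

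[3] M. Cavazzutti, E. Arnone, F. Ferraccioli, C. Galimberti, L. Finos, L. M. Sangalli, Sign-flip inference for spatial regression with differential regularisation, *Stat* (2024).

[4] F. Eicker, Asymptotic normality and consistency of the least squares estimators for families of linear regressions, *The Annals of Mathematical Statistics* 34 (1963) 447–456.

[5] W. Feller, *An Introduction to Probability Theory and Its Applications*, volume II, Wiley, New York, second edition, 1971.

[6] F. Ferraccioli, L. M. Sangalli, L. Finos, Some first inferential tools for spatial regression with differential regularization, MOX-Report 79/2021, Politecnico di Milano, 2021.

[7] F. Ferraccioli, L. M. Sangalli, L. Finos, Nonparametric tests for semiparametric regression models, *TEST* (2023) DOI: 10.1007/s11749-023-00868-9.

[8] D. A. Freedman, Notes on regression asymptotics, University of California, Berkeley, 2007.

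[9] R. Frisch, F. V. Waugh, Partial time regressions as compared with individual trends, *Econometrica* 1 (1933) 387–401.

[10] J. Hájek, Z. Šidák, *Theory of Rank Tests*, Academic Press, New York, 1967.

[11] P. J. Huber, Robust regression: asymptotics, conjectures and Monte Carlo, *The Annals of Statistics* 1 (1973) 799–821.

[12] K. Knight, W. Fu, Asymptotics for lasso-type estimators, *The Annals of Statistics* 28 (2000) 1356–1378.

[13] M. C. Lovell, Seasonal adjustment of economic time series and multiple regression analysis, *Journal of the American Statistical Association* 58 (1963) 993–1010.

[14] L. M. Sangalli, J. O. Ramsay, T. O. Ramsay, Spatial spline regression models, *Journal of the Royal Statistical Society: Series B* 75 (2013) 681–703.

[15] L. Tedesco, F. Finazzi, Nonparametric proportional hazards model with differential regularization applied to spatial survival data, arXiv:2410.13420.

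[16] Y. Yu, D. Ruppert, Penalized spline estimation for partially linear single-index models, *Journal of the American Statistical Association* 97 (2002) 1042–1054.
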